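\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\E{\mathbb{E}}
\renewcommand\epsilon{\varepsilon}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Integer matrices of order $n\geq2$ and height at most $d\geq3$ need
$\binom{n+d^2}{n}^{\Theta(n)}$ test vectors for copositivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-negative vector $\ve{x}$ with $\ve{x}^TM\ve{x}<0$ certifies that the symmetric
matrix $M$ is not copositive. For integer matrices of encoding length $L$, certificates
of $O(L^{3/2})$ bits are known to suffice. We determine how far this can be improved if
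vectors may be encoded in any way that does not refer to $M$. Equivalently, we ask for
the smallest set of vectors that contains a certificate for every non-copositive matrix
of a given class. For integer matrices of order $n\geq2$ with entries bounded by
$d\geq3$ in absolute value, this set has $\binom{n+d^2}{n}^{\Theta(n)}$ elements,
uniformly in $n$ and $d$. For fixed $n$ it has $\Theta(d^{\,n(n-1)/2})$ elements, and a
regular grid is optimal up to a constant factor. In terms of $L$, the best encoding needs
$(\log_23+o(1))\,L$ bits in the worst case.
\end{abstract}

\section{Introduction}

A symmetric matrix $M=(m_{ij})\in\R^{n\times n}$ is {\itshape copositive} if its quadratic
form $Q(\ve{x})=\ve{x}^TM\ve{x}$ takes no negative value on $\R^n_{\geq0}$. A vector
$\ve{x}\in\R^n_{\geq0}$ with $Q(\ve{x})<0$ is a {\itshape certificate} for $M$. An integer
matrix will be measured by its {\itshape height} $\max|m_{ij}|$ or, as in \cite{Vil}, by its
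{\itshape encoding length}
\begin{equation}\label{len}
 \sum_{1\leq i\leq j\leq n}\langle m_{ij}\rangle,\qquad\text{where }
 \langle a\rangle:=\big\lceil\log_2(|a|+1)\big\rceil+1 .
\end{equation}

Call a set of non-negative real vectors a {\itshape test set} for a class of matrices if it
contains a certificate for every member that is not copositive. One vector may serve many
matrices, but it cannot serve both
$$\begin{pmatrix}-1&0\\0&1\end{pmatrix}\quad\text{and}\quad
  \begin{pmatrix}1&0\\0&-1\end{pmatrix},$$
which require $x_1>x_2$ and $x_2>x_1$ respectively. Let $T(n,d)$ be the least size of a test
set for the symmetric integer matrices of order $n$ and height at most $d$. It is
non-decreasing in $d$ and, by padding with zeros, in $n$. The example gives $T(n,d)\geq2$
for $n\geq2$, $d\geq1$. Let $T^*(L)$ be the corresponding number for the symmetric integer
matrices of any order with encoding length at most $L$.

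These numbers govern the complexity of certificates in all encodings at once. By an encoding
we mean any rule that assigns vectors to bit strings without referring to $M$, such as
fractions, floating-point numbers, minimal polynomials or programs. If strings of at most
$b$ bits provide certificates for the whole class, they describe a test set with fewer than
$2^{b+1}$ elements. Conversely, the elements of a test set can be numbered. Up to one bit,
the best worst-case complexity is therefore $\log_2T(n,d)$ or $\log_2T^*(L)$.

Murty and Kabadi \cite{MK} proved that recognizing non-copositive integer matrices is
NP-complete. Building on their argument, Vilkas \cite{Vil} found rational certificates of at
most $17L^{3/2}$ bits and lowered the constant to $10$ by changing the encoding. The lower
bound in \cite{Vil}, about $L/3$, concerns coordinates written as fractions. Regular grids
have been analysed as approximate tests by Bomze and de Klerk \cite{BdK} and by
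Y{\i}ld{\i}r{\i}m \cite{Yil}. Asking instead for a test that is exact on integer points is
close to the relaxation complexity of Kaibel and Weltge \cite{KW}. We are not aware of
earlier matching bounds for $T(n,d)$ or $T^*(L)$.

\section{Counting the certificates that are needed}

Our main result gives the optimal complexity up to an absolute constant factor.

\begin{theorem}\label{main}
There is an absolute constant $c>0$ such that for all integers $n\geq2$ and $d\geq3$
$$\binom{n+d^2}{n}^{cn}\ \leq\ T(n,d)\ \leq\ \binom{n+d^2}{n}^{12n}.$$
In this range $\log T(n,d)$ thus has order $nd^2\log(2n/d^2)$ for $d\leq\sqrt n$, and order
$n^2\log(2d^2/n)$ for $d\geq\sqrt n$.
\end{theorem}

The matrix itself takes $\Theta(n^2\log d)$ bits. So as $n\to\infty$, certificates can be
compressed to a vanishing fraction of that length precisely when $d\leq n^{1/2+o(1)}$. In
fixed dimension we obtain the exact exponent, and for the encoding length the exact constant.

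\begin{theorem}\label{fixed}
For all integers $n\geq2$ and $d\geq1$,
$$\Big(\frac{d}{576\,n^4}\Big)^{n(n-1)/2}\ \leq\ T(n,d)\ \leq\ (6nd)^{n(n-1)/2}.$$
A test set within the upper bound is formed by the non-negative integer vectors whose
largest coordinate equals $\lceil\sqrt n\,(nd)^{n/2}\rceil$.
\end{theorem}

\begin{theorem}\label{length}
As $L\to\infty$, we have $\log_2T^*(L)=L\log_23+O(\sqrt L\,\log L)$.
\end{theorem}

We write $\norm{\cdot}$ for the Euclidean norm and the associated operator norm, and
$\ve{e}_i$ for unit vectors. Besides Lagrange's four-square theorem, three published results
are used, one for each of the lower bounds.

\begin{enumerate}[(A)]
\item (Marcus, Spielman and Srivastava \cite[Thm.\ 1.4]{MSS}.) Let $\alpha,\epsilon>0$ and let
$\xi_1,\dots,\xi_s$ be independent, finitely supported random vectors with
$\sum_i\E\,\xi_i\xi_i^T\preceq\alpha I$ and $\E\norm{\xi_i}^2\leq\epsilon$ for all $i$. With
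positive probability, the matrix with rows $\xi_i^T$ has norm at most
$\sqrt\alpha+\sqrt\epsilon$. (In \cite{MSS} the sum equals $I$. Our version follows by scaling
and adding short deterministic vectors.)
\item (Banaszczyk \cite[Thm.\ 2.2]{Ban}.) If all non-zero vectors of a full-rank lattice in
$\R^n$ have length at least $\lambda$, then every point of $\R^n$ is within distance
$n/(2\lambda)$ of the dual lattice.
\item (Iwaniec \cite{Iwa}.) There is an absolute constant $C$ such that, for every integer
$\Delta\geq2$, each interval of length $C\log^2\Delta$ contains an integer coprime to $\Delta$.
\end{enumerate}

We need seven lemmas. Call a symmetric matrix {\itshape minimal} if it is not copositive while
all its proper principal submatrices are. Every non-copositive matrix has a minimal principal
submatrix, whose certificates extend by zeros. The first lemma is classical, see
\cite{CHL,Val}, and its short proof is included for convenience.

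\begin{lemma}\label{minimal}
A minimal matrix $M$ of order $k$ is invertible, and $Q(\ve{w})<0$ implies that $\ve{w}$ or
$-\ve{w}$ is strictly positive. If $k\geq3$, all principal submatrices of order $k-2$ are
positive definite.
\end{lemma}

\begin{proof}
By minimality all certificates are strictly positive. Fix one, say $\ve{x}$. If
$Q(\ve{w})\leq0$ and $\ve{w}^TM\ve{x}\leq0$, then $Q(\ve{x}+t\ve{w})<0$ for all $t\geq0$.
This ray cannot meet the boundary of the orthant, so $\ve{w}\geq\ve{0}$.

If $M\ve{w}=\ve{0}$, this applies to both $\pm\ve{w}$ and gives $\ve{w}=\ve{0}$. If
$Q(\ve{w})<0$, it applies to one of $\pm\ve{w}$, which is then a certificate and hence strictly
positive. In particular the principal submatrices of order $k-1$ are positive semi-definite.
Finally let $Q(\ve{w})=0$ and $w_i=w_j=0$ with $i\neq j$. Semi-definiteness gives
$(M\ve{w})_l=0$ for all $l\neq i$ and for all $l\neq j$. So $M\ve{w}=\ve{0}$ and $\ve{w}=\ve{0}$.
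\end{proof}

Minimal matrices are therefore scarce. The next bound has the same shape as those of Alon and
Klartag \cite{AK} for storing approximate Gram matrices. Integrality allows a direct proof.

\begin{lemma}\label{count}
For $n\geq2$, $d\geq1$ and $\Phi:=\binom{n+d^2}{n}$ we have $T(n,d)\leq\Phi^{12n}$.
\end{lemma}

\begin{proof}
Let $P$ be a positive definite integer matrix of order less than $n$ and height at most $d$.
We count the ways to border it by a column $\ve{a}$ and a diagonal entry so that it remains
positive definite, integral and of height at most $d$. Write $P=UU^T$ with $U$ lower triangular
and $0<u_{jj}\leq\sqrt d$, and put $\ve{z}:=\sqrt d\,U^{-1}\ve{a}$. Then
$\norm{\ve{z}}^2=d\,\ve{a}^TP^{-1}\ve{a}<d^2$.

If two columns first differ in position $j$, their values of $z_j$ differ by at least
$\sqrt d/u_{jj}\geq1$. Hence $\ve{a}$ is determined by the integers
$b_j:=\lfloor z_j+\frac12\rfloor$. From $|b_j|\leq2|z_j|$ we get
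$\norm{\ve{b}}_1\leq\norm{\ve{b}}^2\leq4d^2$. The positive and the negative part of $\ve{b}$
are thus each a sum of four non-negative integer vectors with coordinate sum at most $d^2$.
There are at most $\Phi$ such vectors. Since $2d+1\leq\Phi$, there are at most $\Phi^9$
borderings, the diagonal entry included.

By Lemma \ref{minimal}, a minimal matrix is positive definite after deleting its last two rows
and columns, if anything remains. These rows can be filled in at most $\Phi^{2n}$ ways, and
there are $2^n\leq\Phi^n$ index sets. One certificate for each index set and each minimal
matrix of height at most $d$ on it gives a test set of size at most $\Phi^{9n+2n+n}$.
\end{proof}

For the converse we shall hide a nearly arbitrary vector $\ve{u}$ of large integers in a matrix
with small entries, in such a way that every certificate reveals $\ve{u}$. Auxiliary variables
are held close to a vector $\ve{g}$ of place values, and the entries of $\ve{u}$ are expanded
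into digits. Forcing a geometric progression by a sum of squares goes back to Kneser's example
in \cite{Cas}. Place values with short relations and randomized digits are used in lattice
cryptography \cite{MP}. Here we must in addition cancel the effect of $\ve{u}$ on the auxiliary
variables, which arises because the matrix is symmetric.

Throughout Lemmas \ref{rel}--\ref{force}, let $m\geq5$, $\beta\geq2$, $R\geq1$ and $\ell\geq2$
be integers with $\ell$ even,
$$k:=R\,(2\ell+1)\leq m\qquad\text{and}\qquad q:=\beta^\ell\geq m^6 .$$
We assume one of the following two cases, which also define $p$ and $\sigma$:
\begin{enumerate}[(I)]
\item $R=1$, $p=1$ and $\sigma=\beta^2$;
\item $\beta=2$, $R=2^p$ for a positive divisor $p$ of $\ell$, and $\sigma=1/(pR)$.
\end{enumerate}
Index the coordinates of $\R^k$ by pairs $(a,j)$ with $1\leq a\leq R$ and $0\leq j\leq2\ell$,
and call $j$ the level. Let $\Pi$ be the projection that sets all levels $j\geq\ell$ to zero,
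and let $g_{a,j}:=a\beta^j$. With the convention $x_{0,j}=0$, let $B$ be the matrix whose rows
are the linear forms
\begin{align*}
 V_{a,j}&:=x_{a,j+1}-\beta x_{a,j} &&(1\leq a\leq R,\ 0\leq j<2\ell),\\
 H_{a,j}&:=x_{a+1,j}-2x_{a,j}+x_{a-1,j} &&(1\leq a<R,\ 0\leq j\leq2\ell).
\end{align*}
It has at most $2m$ rows and satisfies $B\ve{g}=\ve{0}$ and
$\norm{B}\leq\sqrt{(\beta+1)^2+16}\leq3\beta$.

\begin{lemma}\label{rel}
\begin{enumerate}[(i)]
\item If $\ve{x}\in\R^k$ and $x_{1,2\ell}=0$, then $\norm{\Pi\ve{x}}\leq2\norm{B\ve{x}}$.
\item If $\ve{w}\in(R\Z)^k$ and $\ve{w}^T\ve{g}=0$, then $\ve{w}=B^T\ve{c}$ for a vector $\ve{c}$
with entries in $R\Z$ and $\norm{\ve{c}}_\infty\leq R\norm{\ve{w}}_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Summing second differences gives
\begin{equation}\label{sum}
 x_{a,j}=a\,x_{1,j}+\sum_{b=1}^{a-1}(a-b)\,H_{b,j}.
\end{equation}
(i) Write $\ve{x}_j,\ve{V}_j\in\R^R$ for the vectors $(x_{a,j})_a$ and $(V_{a,j})_a$. By
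(\ref{sum}) we have $\norm{\ve{x}_{2\ell}}\leq R^2\norm{B\ve{x}}$. Moreover
$$\ve{x}_j=\beta^{j-2\ell}\,\ve{x}_{2\ell}-\sum_{i=0}^{2\ell-j-1}\beta^{-i-1}\,\ve{V}_{j+i}.$$
Collect these equations for $j<\ell$ into one vector. The triangle inequality yields
$$\norm{\Pi\ve{x}}\leq\beta^{-\ell}\norm{\ve{x}_{2\ell}}+\sum_{i\geq0}\beta^{-i-1}\norm{B\ve{x}}
 \leq\big(R^2/q+1\big)\norm{B\ve{x}}\leq2\norm{B\ve{x}}.$$

(ii) Substituting (\ref{sum}) turns $\ve{w}^T\ve{x}$ into $\sum_jW_jx_{1,j}$, where
$W_j:=\sum_aa\,w_{a,j}$, plus a combination of the $H_{b,j}$. All coefficients, including the
$W_j$, lie in $R\Z$ and are at most $R\norm{\ve{w}}_1$ in absolute value. Since
$\sum_jW_j\beta^j=\ve{w}^T\ve{g}=0$, polynomial division gives
$\sum_jW_jt^j=(t-\beta)\sum_{j<2\ell}\gamma_jt^j$ with $\gamma_j\in R\Z$. This means
$\sum_jW_jx_{1,j}=\sum_j\gamma_jV_{1,j}$. Finally
$\gamma_j=-\sum_{i\leq j}W_i\beta^{i-j-1}$, so $|\gamma_j|\leq\max_i|W_i|$.
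\end{proof}

\begin{lemma}\label{digits}
Let $s\leq2m$ and $\ve{c}\in(R\Z)^s$ with $\norm{\ve{c}}_\infty\leq q/2$. There is a matrix
$X\in\Z^{s\times k}$ such that
$$X\ve{g}=\ve{c},\qquad X=X\Pi\qquad\text{and}\qquad\norm{X}\leq7\sqrt{\sigma m}.$$
\end{lemma}

\begin{proof}
For an integer $0\leq r<q$ let $r_i$, $0\leq i<\ell/p$, be its digits in base $\beta^p$. For
$0\leq t<p$ define
$$\phi_t(r):=\sum_ir_i\,\ve{e}_{1,i}\ \text{ in case (I)},\qquad
  \phi_t(r):=\sum_{i:\,r_i\neq0}\ve{e}_{r_i,\,t+pi}\ \text{ in case (II)}.$$
In both cases only levels below $\ell$ occur, and $\ve{g}^T\phi_t(r)=2^tr$. Fix
$\ve{z}\in\R^k$ and let $\ve{z}^{(t)}$ be its part on the levels congruent to $t$ modulo $p$.
If $r$ is uniform on $\{0,\dots,q-1\}$, its digits are independent and uniform. Adding their
contributions gives
\begin{equation}\label{var}
 \operatorname{Var}\big(\ve{z}^T\phi_t(r)\big)\leq p\,\sigma\,\norm{\ve{z}^{(t)}}^2 .
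\end{equation}

Now generate the $i$th row of $X$, independently of the others. Choose $t$ uniformly from
$\{0,\dots,p-1\}$, and note that $c_i/2^t$ is an integer. Then choose $r$ uniformly among the
integers for which both $r$ and $r':=r+c_i/2^t$ lie in $\{0,\dots,q-1\}$. Put
$\xi_i:=\phi_t(r')-\phi_t(r)$, so that $\xi_i^T\ve{g}=c_i$.

There are at least $q/2$ choices for $r$. Given $t$, each of $r$ and $r'$ therefore has density
at most $2$ with respect to the uniform distribution. Centre both $\ve{z}^T\phi_t(r)$ and
$\ve{z}^T\phi_t(r')$ at the mean under the uniform distribution, and use
$(a-b)^2\leq2a^2+2b^2$. By (\ref{var}), the conditional expectation of $(\ve{z}^T\xi_i)^2$ is at
most $8p\sigma\norm{\ve{z}^{(t)}}^2$. Averaging over $t$ shows
$\E\,\xi_i\xi_i^T\preceq8\sigma I$. So (A) applies with $\alpha=16\sigma m$ and
$\epsilon=8\sigma m$, and $4+\sqrt8<7$.
\end{proof}

\begin{lemma}\label{force}
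If an integer $h$ satisfies $h\geq\max\{18,\,28\sqrt{\sigma m}\}$ and $h^2m^6\leq q$, then
$$T(2m,\,40h\beta^2)\geq q^{(m-4)/4}.$$
\end{lemma}

\begin{proof}
The integer $\sqrt q=g_{1,\ell/2}$ is a multiple of $R$, because in case (II) both are powers of
two and $R\leq m\leq\sqrt q$. Consider the non-negative vectors $\ve{u}\in(R\Z)^m$ with
$\norm{\ve{u}}^2=q$. The first $m-4$ coordinates can be any multiples of $R$ in
$[0,\sqrt{q/m}\,]$, since the four-square theorem supplies the last four. As
$\sqrt{q/m}/R\geq q^{1/4}$, there are at least $q^{(m-4)/4}$ such vectors. For each we construct
a non-copositive integer matrix of order $k+m\leq2m$ and height at most $40h\beta^2$, so that no
two of these matrices share a certificate.

Since $h\sqrt q\leq q/2$, Lemma \ref{digits} provides an integer matrix $X=X\Pi$ with
$X\ve{g}=h\ve{u}$ and $\norm{X}\leq h/4$. The vector
$$\ve{w}:=X^T\ve{u}-h\sqrt q\;\ve{e}_{1,\ell/2}\in(R\Z)^k$$
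satisfies $\ve{w}^T\ve{g}=h\norm{\ve{u}}^2-hq=0$ and
$R\norm{\ve{w}}_1\leq m^{3/2}\cdot\frac54h\sqrt q\leq q/2$. By Lemma \ref{rel}(ii) and a second
application of Lemma \ref{digits}, there is an integer matrix $Y=Y\Pi$ with
$B^TY\ve{g}=\ve{w}$ and $\norm{Y}\leq h/4$. For $\ve{x}\in\R^k$ and $\ve{y}\in\R^m$ define
\begin{align*}
 Q_0(\ve{x},\ve{y})&:=h\norm{\ve{y}}^2+h\,x_{1,\ell/2}^2+4h\norm{B\ve{x}}^2
      -2\,\ve{y}^TX\ve{x}+2\,(B\ve{x})^TY\ve{x},\\
 Q(\ve{x},\ve{y})&:=Q_0(\ve{x},\ve{y})-x_{1,0}^2 .
\end{align*}
The symmetric matrix of $Q$ is integral, and its height is at most
$h+36h\beta^2+\frac32h\beta+1\leq40h\beta^2$.

Because $B\ve{g}=\ve{0}$, half the gradient of $Q_0$ at $(\ve{g},\ve{u})$ consists of the two parts
$$h\sqrt q\;\ve{e}_{1,\ell/2}-X^T\ve{u}+B^TY\ve{g}=\ve{0}\qquad\text{and}\qquad
  h\ve{u}-X\ve{g}=\ve{0}.$$
Hence $(\ve{g},\ve{u})$ lies in the kernel of the matrix of $Q_0$. It follows that
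$Q(\ve{g},\ve{u})=-1$, so the matrix of $Q$ is not copositive.

Let $(\ve{x},\ve{y})$ be any certificate. Put $t:=x_{1,2\ell}/q^2\geq0$ and write
$(\ve{x},\ve{y})=t\,(\ve{g},\ve{u})+(\ve{x}',\ve{y}')$, so that $x'_{1,2\ell}=0$. Let
$\delta:=(\norm{\ve{y}'}^2+\norm{\Pi\ve{x}'}^2)^{1/2}$. By Lemma \ref{rel}(i), both
$\norm{X\ve{x}'}$ and $\norm{Y\ve{x}'}$ are at most $\frac h2\norm{B\ve{x}'}$. Therefore
\begin{align*}
 Q_0(\ve{x},\ve{y})=Q_0(\ve{x}',\ve{y}')
 &\geq h\norm{\ve{y}'}^2+3h\norm{B\ve{x}'}^2-h\norm{\ve{y}'}\,\norm{B\ve{x}'}\\
 &\geq\tfrac h2\norm{\ve{y}'}^2+\tfrac{5h}2\norm{B\ve{x}'}^2
  \ \geq\ \tfrac h2\,\delta^2\ \geq\ 9\delta^2 .
\end{align*}
On the other hand $Q_0(\ve{x},\ve{y})<x_{1,0}^2\leq(t+\delta)^2$. Thus $2\delta<t$. In
particular $t>0$, and $\ve{u}$ is the integer vector nearest to $\ve{y}/t$. So the certificate
determines $\ve{u}$.
\end{proof}

This construction needs the height to exceed a large constant. The smaller heights are covered
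by a tridiagonal example.

\begin{lemma}\label{fib}
For $r\geq2$ we have $T(2r+2,3)\geq r!$.
\end{lemma}

\begin{proof}
With the Fibonacci numbers $F_1=F_2=1,\ F_3=2,\dots$ put
$$(v_1,\dots,v_{2r+1}):=(F_2,F_4,\dots,F_{2r},\,F_{2r+1},\,F_{2r-1},\dots,F_3,F_1)$$
and $v_0=v_{2r+2}=0$. The quotient $(v_{i-1}+v_{i+1})/v_i$ equals $1$ for $i=r+1$, equals $2$
for $i\in\{r,2r+1\}$, and equals $3$ otherwise. Hence the form
$$3x_0^2-2x_0x_1+\sum_{i=1}^{2r}v_iv_{i+1}\Big(\frac{x_i}{v_i}-\frac{x_{i+1}}{v_{i+1}}\Big)^2$$
has an integer matrix of height $3$. It is negative at $(\frac13,v_1,\dots,v_{2r+1})$.

Since $3x_0^2-2x_0x_1\geq-x_1^2/3$, every certificate has $x_1>0$. After scaling to $x_1=1=v_1$,
the sum above is less than $\frac13$. We have $v_1v_2=3$ and $v_{j+1}\geq\frac52v_j$ for
$1\leq j<r$. For $1\leq i\leq r$, the Cauchy--Schwarz inequality now gives
$$\Big(\frac{x_i}{v_i}-1\Big)^2\leq\frac13\sum_{j=1}^{r-1}\frac1{v_jv_{j+1}}
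  \leq\frac19\cdot\frac{25}{21}<\Big(\frac25\Big)^2 .$$
So $x_i<\frac75v_i<\frac35v_{i+1}<x_{i+1}$ for $1\leq i<r$. Permuting the variables
$x_1,\dots,x_r$ produces $r!$ matrices, no two of which share a certificate.
\end{proof}

For Thm.\ \ref{length} we cannot afford to lose a constant factor, but we can afford a few large
entries. The last lemma uses them to make a single vector determine a whole matrix.

\begin{lemma}\label{cyclic}
Let $m$ be sufficiently large. Every array of integers $a_{ij}$, $1\leq i\leq j-2\leq m-2$, with
$|a_{ij}|\leq m^4$ can be completed to a symmetric integer matrix $N$ of order $m$, with diagonal
entries $m^6$ and all other entries at most $m^4$ in absolute value, in such a way that different
arrays give different vectors $\ve{v}:=\det(N)\,N^{-1}\ve{e}_m\in\Z^m$.
\end{lemma}

\begin{proof}
Only the entries next to the diagonal have to be chosen. For any admissible choice, the leading
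block $N_j$ of order $j$ has its eigenvalues in $[m^6/2,\,2m^6]$. So the group
$G_j:=\Z^j/N_j\Z^j$ has order $\det N_j\leq(2m^6)^m$. We arrange inductively that $\ve{e}_j$
generates $G_j$, which is clear for $j=1$.

The part of column $j+1$ above the diagonal is $\ve{a}+t\ve{e}_j$, where $\ve{a}$ is prescribed
with last coordinate $0$, and $t$ is free. In $G_j$ we have $\ve{a}=s\ve{e}_j$ for some integer
$s$. By (C) there is a $t\in\{1,\dots,m^4\}$ with $s+t$ coprime to $\det N_j$. Then
$\ve{a}+t\ve{e}_j$ generates $G_j$. The quotient of $G_{j+1}$ by the subgroup generated by
$\ve{e}_{j+1}$ is $\Z^j/(N_j\Z^j+\Z(\ve{a}+t\ve{e}_j))$, which is trivial. This completes the
induction.

Suppose that $\ve{r}\in\Z^m$ is orthogonal to $\ve{v}$. Every $\ve{y}\in\Z^m$ can be written as
$N\ve{z}+s\ve{e}_m$ with integral $\ve{z}$ and $s$, and then
$\ve{r}^TN^{-1}\ve{y}=\ve{r}^T\ve{z}\in\Z$. Hence $N^{-1}\ve{r}$ is integral, so $\ve{r}=\ve{0}$ or
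$\norm{\ve{r}}\geq m^6/2$. If two completed matrices have the same $\ve{v}$, then for $i<m$ their
$i$th rows are orthogonal to $\ve{v}$ and differ by a vector of norm at most $2m^{9/2}<m^6/2$.
These rows coincide, and so do the arrays.
\end{proof}

We can now prove the three theorems.

\begin{proof}[Proof (of Thm.\ \ref{main})]
The upper bound is Lemma \ref{count}. For the lower bound we use
$$\log\Phi\leq\min\big\{\,n\log\big(e(1+d^2/n)\big),\ d^2\log\big(e(1+n/d^2)\big)\big\},
\qquad\Phi=\tbinom{n+d^2}{n}.$$
First let both $n$ and $d$ exceed a sufficiently large absolute constant $n_0$, and put
$m:=\lfloor n/2\rfloor$. It suffices to meet the hypotheses of Lemma \ref{force} with
$40h\beta^2\leq d$ and $\log\Phi=O(\log q)$.

If $d\geq9600\sqrt m$, take case (I) with
$$\beta:=\Big\lfloor\Big(\frac{d}{1200\sqrt m}\Big)^{1/3}\Big\rfloor\geq2,\qquad
  h:=\lceil28\beta\sqrt m\,\rceil\leq30\beta\sqrt m,$$
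and with the largest even $\ell$ such that $2\ell+1\leq m$. Then $40h\beta^2\leq d$. As $m$ is
large, $h^2m^6\leq900\beta^2m^7\leq\beta^\ell=q$. Finally $d^2/n=O(\beta^6)$, so
$\log\Phi=O(n\log\beta)=O(\log q)$.

If $d<9600\sqrt m$, let $D$ be the largest even integer not exceeding $(d/24000)^2$. Then $D$ is
large and $6D\leq m$. Let $p\geq1$ be maximal with $3Dp\,2^p\leq m$, and take case (II) with
$$\ell:=pD,\qquad h:=\lfloor100\sqrt D\rfloor .$$
We have $R(2\ell+1)\leq m$ and $40h\beta^2\leq16000\sqrt D\leq d$. Maximality of $p$ gives
$$m<12Dp\,2^p\leq6D\,4^p .$$
The first inequality says $\sigma m<12D$, so $h\geq28\sqrt{\sigma m}$. The second shows
$h^2m^6\leq10^4\,6^6D^7\,2^{12p}\leq2^{pD}=q$, because $D$ is large. It also shows
$n/d^2=O(4^p)$, so $\log\Phi=O(d^2p)=O(\log q)$.

It remains to treat $\min\{n,d\}\leq n_0$. If $3\leq d\leq n_0$, then $\log\Phi=O(\log n)$, and
Lemma \ref{fib} gives the claim for all large $n$. If $n\leq n_0$, then $n\log\Phi=O(\log d)$,
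and the claim for all large $d$ follows from Thm.\ \ref{fixed}, which is proved independently
below. Finitely many pairs $(n,d)$ are left. For these we use $T(n,d)\geq2$ and decrease $c$.
\end{proof}

\begin{proof}[Proof (of Thm.\ \ref{fixed})]
Put $K:=\lceil\sqrt n\,(nd)^{n/2}\rceil$, and let $M$ be a minimal integer matrix of order at most
$n$ and height at most $d$. Its eigenvalues are at most $nd$ in absolute value, and
$|\det M|\geq1$ by Lemma \ref{minimal}. So it has an eigenvalue $-\lambda$ with
$\lambda\geq(nd)^{1-n}$. By the same lemma, a unit eigenvector $\ve{z}$ for it can be taken
positive. Round $K\ve{z}/\norm{\ve{z}}_\infty$ up to an integer vector $\ve{y}$. Then
$\max_iy_i=K$ and $\ve{z}^T\ve{y}\geq K$, while the component of $\ve{y}$ orthogonal to $\ve{z}$
has norm less than $\sqrt n$. Hence $Q(\ve{y})<-\lambda K^2+n^2d\leq0$. The stated vectors thus
form a test set, and their number is at most
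$$n\,(K+1)^{n-1}\leq(4\sqrt n)^{n-1}(nd)^{n(n-1)/2}\leq(6nd)^{n(n-1)/2}.$$

For the lower bound put $\rho:=(d/(72n^4))^{1/2}$. We may assume $\rho\geq1$, since otherwise the
bound is less than $1$. We use the lattices familiar from Diophantine approximation, cf.\
\cite{Dan}. For $\theta=(\theta_2,\dots,\theta_n)\in[0,1]^{n-1}$ define the matrix $G$ by
$$G\ve{y}:=\big(\rho^{1-n}y_1,\ \rho\,(y_2-\theta_2y_1),\ \dots,\ \rho\,(y_n-\theta_ny_1)\big)^T,$$
and note that $\norm{G}\leq\rho\sqrt{2n}$. Call $\theta$ good if all non-zero vectors of $G\Z^n$
have length at least $\frac12$. If $\theta$ is not good, there is an integer
$1\leq y_1<\rho^{n-1}/2$ such that every $y_1\theta_j$ is within $1/(2\rho)$ of an integer. For
each $y_1$ these $\theta$ have measure $\rho^{1-n}$. So the good $\theta$ have measure at least
$\frac12$.

Let $\theta$ be good and $S:=5n^{3/2}$. By (B) there are $\ve{a}_i\in\Z^n$ with
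$\norm{G^{-T}\ve{a}_i-S\ve{e}_i}\leq n$. The integer matrix $A$ with rows $\ve{a}_i^T$ then equals
$S(I+E)G$ with $\norm{E}\leq\frac15$. Put
$$M:=A^T\operatorname{diag}(-1,1,\dots,1)\,A .$$
Its height is at most $\norm{A}^2\leq72n^4\rho^2=d$. With $\eta:=G\ve{y}$ we have
$$\Big|\,S^{-2}\,\ve{y}^TM\ve{y}+\eta_1^2-\sum_{j\geq2}\eta_j^2\,\Big|
  \leq\big(2\norm{E}+\norm{E}^2\big)\norm{\eta}^2\leq\tfrac12\norm{\eta}^2 .$$
It follows that $(1,\theta_2,\dots,\theta_n)^T$ is a certificate. It also follows that every
certificate $\ve{y}$ satisfies $\sum_{j\geq2}\eta_j^2<3\eta_1^2$, and hence $y_1>0$ and
$|y_j/y_1-\theta_j|<2\rho^{-n}$ for all $j\geq2$. The good $\theta$ are therefore covered by
$T(n,d)$ cubes of side $4\rho^{-n}$, and
$$T(n,d)\geq\tfrac12\,(\rho^n/4)^{n-1}\geq(\rho^2/8)^{n(n-1)/2}.$$
This is the claimed bound.
\end{proof}

\begin{proof}[Proof (of Thm.\ \ref{length})]
Exactly $2^{j-1}$ integers $a$ have $\langle a\rangle=j$. The number of finite integer sequences
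of total length $l$ is thus $\sum_s\binom{l-1}{s-1}2^{l-s}=3^{l-1}$. So there are fewer than $3^L$
matrices to consider, and $T^*(L)\leq3^L$.

For the converse let $m$ be large. The arrays of Lemma \ref{cyclic} have $s:=\binom{m-1}{2}$
entries. Draw these independently, giving each integer $a$ the probability
$3^{-\langle a\rangle}$. Then $\langle a\rangle$ is geometric with mean $3$ and variance $6$. By
Chebyshev's inequality, the total length is within $4m$ of $3s$ with probability at least
$\frac{13}{16}$. A given entry exceeds $m^4$ in absolute value with probability at most
$(2/3)^{4\log_2m}=o(m^{-2})$. Each array of total length at least $3s-4m$ has probability at most
$3^{4m-3s}$. Consequently at least $\frac12\,3^{3s-4m}$ arrays satisfy the hypothesis of Lemma
\ref{cyclic} and have total length at most $3s+4m$.

For each of them take $N$ and $\ve{v}$ from that lemma, put $\Delta:=\det N$, and consider the form
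$$(\ve{x}-z\ve{v})^TN(\ve{x}-z\ve{v})-z^2=\ve{x}^TN\ve{x}-2\Delta\,x_mz+(\Delta v_m-1)\,z^2$$
in $m+1$ variables. Both $\Delta$ and $v_m=\det N_{m-1}$ are at most $(2m^6)^m$. So the matrix of
this form has encoding length at most $3s+C'm\log m$ for an absolute constant $C'$. Replace $x_i$
by $-x_i$ wherever $v_i<0$, which leaves the encoding length unchanged. Let $|\ve{v}|$ be the
vector of absolute values. Then $(|\ve{v}|,1)$ is a certificate, and every certificate
$(\ve{x},z)$ satisfies $z>0$ and $\norm{\ve{x}/z-|\ve{v}|}^2<2/m^6<\frac14$.

A certificate therefore determines $|\ve{v}|$, and by Lemma \ref{cyclic} it serves at most $2^m$
of the arrays. Thus $T^*(L)\geq2^{-m-1}\,3^{3s-4m}$ whenever $3s+C'm\log m\leq L$. For the largest
such $m$ we have $m=O(\sqrt L)$ and $3s=L-O(\sqrt L\log L)$.
\end{proof}

\begin{remark}
\begin{enumerate}[(a)]
\item By Thm.\ \ref{length}, a change of encoding can bring the bound $17L^{3/2}$ of \cite{Vil}
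down to about $1.585\,L$, and asymptotically no further. In the worst case, nothing is essentially
better than naming the matrix itself. The constant exceeds $1$ because (\ref{len}) does not charge
for separating the entries. Our lower bounds concern vectors listed in advance, and do not restrict
algorithms that compute a certificate from $M$.

\item For small entries the choice of encoding matters greatly. For the matrices of Lemma
\ref{fib}, the ratios $x_{i+\lfloor r/2\rfloor}/x_i$ with $1\leq i\leq r/2$ are exponentially large
in $r$. Written as binary fractions, their certificates need $\Omega(n^2)$ bits. By Thm.\
\ref{main}, the optimum for every fixed $d\geq3$ is $\Theta(n\log n)$ bits.

\item The theorems also describe polyhedral approximations. Consider polyhedral cones that contain
the copositive cone but no further integer matrix of height at most $d$. The least number of
inequalities defining such a cone lies between $T(n,d)/\binom{n+1}{2}$ and $T(n,d)$. Indeed, a test
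set gives the inequalities $\ve{y}^TM\ve{y}\geq0$. Conversely, by duality and Carath\'eodory's
theorem, every homogeneous linear inequality valid on the copositive cone is a sum of at most
$\binom{n+1}{2}$ inequalities of this kind with $\ve{y}\geq\ve{0}$.

\item For positive semi-definiteness, with test vectors of arbitrary signs, the least size of a
test set is within a factor $2^n$ of $T(n,d)$. In one direction, apply all sign changes to a test
set for copositivity. In the other, restrict the test vectors to all index sets and take absolute
values. By Lemma \ref{minimal}, this yields a certificate for every minimal matrix.

\item Some restriction on $d$ is necessary in Thm.\ \ref{main}. A minimal matrix of height $1$ and
order at least $4$ would have only positive definite $2\times2$ principal submatrices, and would
thus be the identity. So the order is at most $3$, as is known from \cite{HP}, and
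$T(n,1)=O(n^3)$. The growth of $T(n,2)$ in $n$ is not determined here.
\end{enumerate}
\end{remark}

\end{document}
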